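\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\Nc}{\overline{\mathcal{N}}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Belief-Free Folk Theorem for Repeated Network Games with Coalitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study discounted repeated games in which each player observes her neighbors in a network and can send messages to any subset of them. On a 2-connected network, every feasible payoff that strictly dominates an interior point of the feasible and individually rational set is the payoff of a belief-free equilibrium for patient players. Play is thus optimal after every history, however many players have deviated together. For payoffs that satisfy the analogous condition for coalitions of at most $k$ players, such coalitions can also be deterred: they cannot raise their total payoff on the equilibrium path, and they gain at most a prescribed $\varepsilon>0$ off it. With at least $k+2$ players, this holds for all games if and only if the network is complete, or is $(k+1)$-connected with minimum degree at least $2k$. If coalitions observe all moves in the network, the exact condition is $2k$-connectivity.
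\end{abstract}

\noindent\textbf{Keywords:} Folk theorem, Belief-free equilibrium, Coalitions, Networks, Repeated games.

\medskip
\noindent\textbf{JEL Codes:} C72, C73, D85

\section*{Introduction}

When a repeated game is played on a network, news of a deviation has to pass through intermediaries who may prefer to distort it. Benso \cite{Benso} gives a folk theorem for this setting. Players observe their neighbors' actions and send messages to subsets of their neighbors, the network is 2-connected, and the solution concept is perfect Bayesian equilibrium. Optimality is checked at histories with at most one deviator per stage, for beliefs concentrated on such histories. The paper ends with two questions. The first concerns $k$ deviations per stage: it is conjectured that the protocol would then need a $2k$-connected network, and it is asked whether less connectivity could do. The second is how to treat coalitions.

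We answer both questions at the level of the folk theorem. For the first, \emph{no additional connectivity is needed}. On every 2-connected network we construct an equilibrium in which each player's continuation strategy is optimal after every history, even if that history is revealed to her. This is a belief-free equilibrium, and in particular a sequential equilibrium. It uses finitely many messages.

Connectivity does matter for the second question. We require that no coalition of at most $k$ players can raise its total payoff on the equilibrium path, and that none can raise it by more than $\varepsilon$ after any other history. Individual rationality is replaced by a coalitional version, which defines a set of payoffs $V_k^*$. With at least $k+2$ players, the folk theorem then holds exactly on the networks that are complete, or $(k+1)$-connected with minimum degree at least $2k$. For $k\ge2$ this is weaker than $2k$-connectivity. The latter is the exact condition for coalitions that observe the moves of all players, and against these coalitions the closure of $V_k^*$ cannot be enlarged when its interior is nonempty.

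Our positive results concern payoffs in $V_k^*$ that strictly dominate some interior point of $V_k^*$, which includes all interior points. The theorem of \cite{Benso} is stated without this hypothesis, although its proof starts by choosing such a point. For belief-free equilibria the hypothesis cannot be dropped (Example~\ref{ex:boundary}).

The main difficulty is that, after many simultaneous lies, players disagree about the past and a single intermediary may decide which version prevails. We do not try to identify past liars. Instead we give two jobs to two separate mechanisms. The first is restarted in every block of stages and keeps the payoff of any small coalition close to or below a fixed level. The second makes individual incentives exact by small adjustments of continuation payoffs, and the adjustment for a player is computed and transmitted without her. A coalition can corrupt the second mechanism, but the bound given by the first holds whatever the adjustments are.

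\medskip
\noindent{\bf Related literature.}
Ben-Porath and Kahneman \cite{BPK} prove a folk theorem with local monitoring and public announcements. Renault and Tomala \cite{RT98} show that 2-connectivity characterizes the Nash folk theorem under local monitoring. Wolitzky \cite{Wolitzky} finds the same condition for private cheap talk to replicate public information. The protocol of \cite{Benso} builds on that of Laclau, Renou and Venel \cite{LRV}, which withstands one deviator per stage. Belief-free equilibria are studied by Ely, H\"orner and Olszewski \cite{EHO}, and Nava and Piccione \cite{NP} construct equilibria that do not depend on beliefs about the network in two-action games with local interaction. Ali and Liu \cite{AL} study coalitions in repeated games, with a different solution concept and no network.

Several of our tools are borrowed. Blocks with a good and a bad state for each player, and transfers paid through changes of state, come from H\"orner and Olszewski \cite{HO}. Evaluating a player only through the reports of others is the idea of Compte \cite{Compte} and of Kandori and Matsushima \cite{KM}, and our interleaving of odd and even blocks follows Ellison \cite{Ellison}. Punishments use Blackwell's approachability \cite{Blackwell}, which is applied to unidentified deviators in \cite{RT04}, and a statistical test in the manner of Gossner \cite{Gossner}. The communication procedures rest on Khan, Naqvi and Vaidya \cite{KNV} and on Franklin and Wright \cite{FW}. The converse uses a simulation argument of the kind found in \cite{FLM,RT98}.

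\medskip
Section~\ref{sec:model} sets up the model and Section~\ref{sec:main} states the results. Section~\ref{sec:strategy} defines the strategy, Section~\ref{sec:properties} establishes its properties, and Section~\ref{sec:proof} proves the results. We end with some open problems. Two lemmas are proved in the appendices.

\section{The model}\label{sec:model}

The game is given by:
\begin{itemize}\renewcommand{\labelitemi}{-}
\item a set of players $N=\{1,\dots,n\}$, with $n\ge2$;
\item finite action sets $A_i$ and a payoff function $u:A\to\R^n$, where $A=\prod_iA_i$, extended linearly to distributions on $A$;
\item an undirected graph $G$ on $N$, in which $\Nb_i$ is the set of neighbors of $i$ and $\Nc_i=\Nb_i\cup\{i\}$;
\item a finite message alphabet $\mathcal M$ and a discount factor $\delta\in(0,1)$.
\end{itemize}
We fix $M>0$ with $|u_i(a)|\le M$ for all $i$ and $a$. For $w\in\R^n$ and $S\subseteq N$ we write $w(S)=\sum_{i\in S}w_i$, and $\one_S$ is the indicator vector of $S$.

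At each stage the players choose their \emph{moves} simultaneously. A move of $i$ consists of an action and of one message for each nonempty $X\subseteq\Nb_i$. The action is observed by the players in $\Nb_i$. The message for $X$ is observed by the members of $X$, who know that it was addressed to $X$. Nothing else is observed. A player \emph{announces} a message when she addresses it to $\Nb_i$.

A \emph{history} is any finite sequence of move profiles. A strategy $\sigma_i$ maps the part of a history observed by $i$, including her own moves, to a distribution over her moves. After a history $h$ of length $t-1$, the continuation payoff vector is
\[
\gamma(\sigma\mid h)=\E_\sigma\Big[(1-\delta)\sum_{s\ge t}\delta^{s-t}u(a^s)\,\Big|\,h\Big].
\]
The payoff of $\sigma$ is its continuation payoff at the empty history.

In a \emph{deviation} of a coalition $S$ after $h$, the members of $S$ are told $h$ and choose their later moves jointly, possibly at random. The other players follow $\sigma$ and are called \emph{loyal}. The deviation is \emph{local} if it uses only $h$ and the later observations of the members of $S$. It is \emph{omniscient} if at each stage it may use the entire history. Every local deviation is also an omniscient one.

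\begin{definition}
A profile $\sigma$ is a \emph{belief-free equilibrium} if, after every history, no omniscient deviation of a single player raises her continuation payoff.
\end{definition}

Such a profile is sequentially rational for all beliefs. With any consistent beliefs it is therefore a sequential equilibrium, and hence a perfect Bayesian equilibrium.

\begin{definition}
A profile $\sigma$ is \emph{$(k,\varepsilon)$-collusion-proof} against a class of deviations if, for every $S$ with $1\le|S|\le k$, no deviation of $S$ in the class
\begin{itemize}
\item[(i)] raises the total continuation payoff of $S$ after a history that has positive probability under $\sigma$, or
\item[(ii)] raises it by more than $\varepsilon$ after any history.
\end{itemize}
\end{definition}

Totals are the relevant measure when side payments are possible. In particular, (i) excludes deviations that benefit every member.

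Let $1\le k<n$. For a set $D$ with $1\le|D|\le k$, put
\[
\Sc(D)=\{S: D\subseteq S\subseteq N,\ |S|\le k\},\qquad
\Lambda(D)=\operatorname{co}\{\one_S:S\in\Sc(D)\}.
\]
If only the members of $D$ are seen to deviate, then $\Sc(D)$ lists the coalitions on whose behalf they may be acting. For $\lambda\in\Lambda(D)$ let
\[
\underline v_D(\lambda)=\min_{\alpha_{-D}\in\prod_{j\notin D}\Delta(A_j)}\ \max_{a_D}\ \lambda\cdot u(a_D,\alpha_{-D}),
\]
and define
\[
V_k^*=\{v\in\operatorname{co}u(A):\ \lambda\cdot v>\underline v_D(\lambda)\text{ whenever }1\le|D|\le k,\ \lambda\in\Lambda(D)\}.
\]
This set is convex and relatively open in $\operatorname{co}u(A)$. For $k=1$ it is the usual set $V^*$ of feasible payoffs strictly above the independent mixed minmax levels.

\section{The main result}\label{sec:main}

\begin{definition}
The graph $G$ is \emph{$\ell$-connected} if no set of fewer than $\ell$ vertices separates two of the remaining vertices.
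\end{definition}

Complete graphs are thus $\ell$-connected for every $\ell$. By Menger's theorem, two non-adjacent vertices of an $\ell$-connected graph are joined by $\ell$ internally disjoint paths. We consider two conditions.
\begin{itemize}
\item[$(L_k)$] $G$ is complete, or $G$ is $(k+1)$-connected and has minimum degree at least $2k$.
\item[$(O_k)$] $G$ is $2k$-connected.
\end{itemize}
Condition $(O_k)$ implies $(L_k)$, and for $k=1$ both say that $G$ is 2-connected. For $k\ge2$, two complete graphs on $2k+1$ vertices that share $k+1$ vertices form a graph that satisfies $(L_k)$ but not $(O_k)$.

\begin{theorem}\label{thm:main}
Let $1\le k<n$ and $\varepsilon>0$. Let $v\in V_k^*$, and suppose that some $z$ in the interior of $V_k^*$ satisfies $z_i<v_i$ for all $i$.

If $G$ satisfies $(L_k)$, there are a finite alphabet and $\bar\delta<1$ such that, for every $\delta\in(\bar\delta,1)$, $v$ is the payoff of a belief-free equilibrium that is $(k,\varepsilon)$-collusion-proof against local deviations.

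If $G$ satisfies $(O_k)$, the same holds against omniscient deviations.
\end{theorem}

The case $k=1$ is the belief-free folk theorem for 2-connected networks. There $\varepsilon$ plays no role, because individual incentives are exact at all histories. Both network conditions are necessary, even if one gives up sequential rationality and rules out side payments.

\begin{theorem}\label{thm:converse}
Let $k\ge1$ and $n\ge k+2$, and suppose that $G$ violates $(L_k)$ (respectively $(O_k)$). There are a stage game and a point $v$ in the interior of $V_k^*$ with the following property. For every alphabet, discount factor and strategy profile, some coalition of at most $k$ players has a local (respectively omniscient) deviation at the empty history that gives each member $i$ at least $v_i+\frac1{2(k+1)}$.
\end{theorem}

The inequalities that define $V_k^*$ are also necessary, in weak form, against omniscient coalitions.

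\begin{proposition}\label{prop:payoffs}
On any graph, if a profile with payoff $v$ is $(k,\varepsilon)$-collusion-proof against omniscient deviations, then $\lambda\cdot v\ge\underline v_D(\lambda)$ whenever $1\le|D|\le k$ and $\lambda\in\Lambda(D)$. If $V_k^*$ has nonempty interior, $v$ therefore lies in the closure of that interior.
\end{proposition}

\begin{example}
Let $A_i=\{0,1\}$ and $u_i(a)=\sum_{j\ne i}a_j-ca_i$, with $0<c<n-1$. Full cooperation yields $v=(n-1-c)\one_N$. If the players outside $D$ choose $0$, then for $\lambda\in\Lambda(D)$,
\[
\lambda\cdot u\le|D|\,(\lambda(N)-1-c)^+<\lambda(N)(n-1-c)=\lambda\cdot v,
\]
because $|D|\le\lambda(N)\le k<n$. So $v\in V_k^*$ for every $k<n$. Since $u$ is an invertible linear map, $(1-s)v$ is interior to $V_k^*$ for small $s>0$, and Theorem~\ref{thm:main} applies to $v$.
\end{example}

\section{The equilibrium strategy}\label{sec:strategy}

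Assume $(L_k)$ and fix $v$, $z$ and $\varepsilon$ as in Theorem~\ref{thm:main}. Choose $\eta>0$ such that
\begin{equation}\label{eq:eta}
z+[-2\eta,2\eta]^n\subseteq V_k^*,\qquad (2k+3)\eta<\min_i(v_i-z_i),\qquad (5k+3)\eta\le\varepsilon .
\end{equation}

The profile $\sigma^*$ has four phases. Phase I yields $v$, and Phase II spreads the news that play has left that path. From then on actions are governed by Phase III, which keeps payoffs near $z$, while Phase IV adjusts continuation payoffs. The \emph{messages} of Phases III and IV are sent from the first stage on, whether or not anyone has deviated.

A message has a separate component for each of Phases II--IV. An unreadable component is interpreted as a fixed default value. Wherever the rules below leave an action, a message or a variable unspecified, a fixed default is used too. Hence $\sigma^*$ is defined at all histories. To \emph{forward} a value along a path means that each vertex, one stage after receiving a value from its predecessor, sends it to its successor alone.

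\subsection*{Phase I: equilibrium path}

By Fudenberg and Maskin \cite{FM}, given $v\in V^*$ and any tolerance, for all $\delta$ close to $1$ there is a sequence of pure action profiles with discounted average $v$ whose continuation payoffs all lie within that tolerance of $v$. Fix such a sequence $(\bar a^t)$, with continuation payoffs $v^t$ satisfying $|v_i^t-v_i|\le\eta/k$ for all $i$ and $t$.

\subsection*{Phase II: alarm}

At every stage each player announces an alarm bit. Player $i$ \emph{departs} at stage $t$ if her action differs from $\bar a_i^t$ or her bit is $1$. She is \emph{alert} if some player in $\Nc_i$ departed at an earlier stage. A player who is not alert plays $\bar a_i^t$ and announces $0$. An alert player announces $1$ and takes the action prescribed by Phase III. A history is \emph{calm} if nobody has departed in it.

\subsection*{Phase III: review and punishment}

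Time is divided into blocks of $T$ stages. A block is \emph{active} if the history preceding it is not calm. Each player $i$ has a fixed \emph{keeper} $i^*\in\Nb_i$. At the last stage of block $b-1$ the keeper announces a \emph{state} $x_i^b\in\{-1,1\}$, chosen as described in Phase IV. The symbol $x_i^b$ always denotes the value actually announced, and $x_i^1=1$.

We use two message procedures, each lasting $L$ stages. They are constructed in Appendix~\ref{app:procedures}. In the following description $S$ is the set of players who are not loyal.
\begin{itemize}
\item \textbf{Relay.} Each player $j$ has a label in a finite set $\mathcal Y$, already observed by everyone in $\Nc_j$. Each player $r$ outputs a set $K_r\subseteq N$ and a value for the label of each $j\in K_r$. The relay \emph{succeeds} if, for every loyal $r$, these values are correct and $S\subseteq K_r$.
\item \textbf{Vote.} Each player holds a bit and outputs a bit. The vote \emph{succeeds} if all loyal players output the same bit, and some loyal player held that bit.
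\end{itemize}

The protocol has parameters $\kappa>0$ and $J,m\in\mathbb N$, and $T=n+L+J(m+2L)$. For each $x\in\{-1,1\}^n$, fix a list $a(x)$ of $m$ action profiles whose average payoff is within $M|A|/m$ of $z+2\eta x$ in every coordinate. It is obtained by rounding the weights of a convex combination. Distances between distributions are measured in the $\ell^1$ norm.

\begin{center}BLOCK PROTOCOL\end{center}

\noindent\textbf{Opening ($n+L$ stages).} For every $i$, the players in $\Nc_{i^*}$ have observed the state $x_i$ of the current block. It is forwarded to each remaining player along a fixed path from $i^*$ that avoids $i$. The players then vote on each coordinate, in parallel. Each player calls her vector of outputs $\hat x$. She also keeps a set $D$ of \emph{convicted} players, initially empty. While $1\le|D|\le k$ she keeps a vector $\xi\in\R^{\Sc(D)}$, which is reset to $0$ whenever $D$ changes.

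\medskip
\noindent There follow $J$ \emph{rounds}. Each player carries them out with her own values of $\hat x$, $D$ and $\xi$.
\begin{itemize}
\item \textbf{Play ($m$ stages).} If $D=\varnothing$, play $a(\hat x)$. If $1\le|D|\le k$, let
\[
\lambda=\frac{\sum_{S\in\Sc(D)}\xi_S^+\one_S}{\sum_{S\in\Sc(D)}\xi_S^+},
\]
with $\lambda=\one_D$ if the denominator vanishes. Let $\alpha_{-D}$ be a minimizer in the definition of $\underline v_D(\lambda)$, selected by a rule common to all players. Each $j\notin D$ draws her action from $\alpha_j$, independently at each stage.

\item \textbf{Review ($L$ stages).} Run the relay, the label of a player being her last $m$ actions. Write $\mu_K$ for the empirical distribution of the joint action of $K\subseteq N$ in those $m$ stages. Player $r$ uses her outputs to test each $j\in K_r\setminus D$. If $D=\varnothing$, she \emph{accuses} $j$ when the actions of $j$ differ from those in $a(\hat x)$. If $1\le|D|\le k$, she accuses $j$ when
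\[
\|\mu_{K_r}-\alpha_j\otimes\mu_{K_r\setminus\{j\}}\|>\kappa .
\]

\item \textbf{Verdict ($L$ stages).} For every $j$, in parallel, the players vote, each holding the bit $1$ if and only if she accuses $j$. If the output is $1$, $j$ is added to $D$. If $D$ is unchanged and $1\le|D|\le k$, then $\xi$ is increased by the vector $g$ with coordinates
\begin{equation}\label{eq:g}
g_S=\one_S\cdot\big(u(\mu_D\otimes\alpha_{-D})-z+2\eta\one_N\big),\qquad S\in\Sc(D).
\end{equation}
\end{itemize}

\subsection*{Phase IV: compensation}

Fix a block $b$. Its \emph{root} is the pair $(F,x)$, where $F$ is the set of players who departed before the block and $x=x^b$. Thus the block is active exactly when $F\ne\varnothing$. A \emph{core move} is a move with the Phase IV components erased. A \emph{record} of length $s\le T$ consists of a root and $s$ profiles of core moves. By Phases I--III, the distribution $\sigma_j^*(\omega)$ of the next core move of $j$ after a record $\omega$ depends only on the part of $\omega$ that she observes, and on $b$ and $\delta$.

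Numbering the stages within the block, put
\[
R=\sum_{s=1}^T\delta^{s-1}u(a^s),\qquad H=\sum_{s=1}^T\delta^{s-1},\qquad \beta=\delta^T .
\]
For each player $i$ we define a transfer by backward induction. Let $U_i(\omega)=0$ for records of length $T$. For a record $\omega$ of length $s<T$ and a core move $c_i$, let
\[
Q_i(\omega,c_i)=\E\big[\delta^su_i(a)+U_i(\omega,(c_i,c_{-i}))\big],
\]
where $c_{-i}$ is drawn from $\sigma^*_{-i}(\omega)$ and $a$ is the action profile in $(c_i,c_{-i})$. Then set
\begin{align*}
U_i(\omega)&=\max_{c_i}Q_i(\omega,c_i),&\theta_i(\omega,c_i)&=U_i(\omega)-Q_i(\omega,c_i)&&\text{if }x_i=-1,\\
U_i(\omega)&=\min_{c_i\in\operatorname{supp}\sigma_i^*(\omega)}Q_i(\omega,c_i),&\theta_i(\omega,c_i)&=\min\{0,U_i(\omega)-Q_i(\omega,c_i)\}&&\text{if }x_i=1.
\end{align*}
For a record of length $T$, with initial segments $\omega^0,\dots,\omega^{T}$ and core moves $c^1,\dots,c^T$, the transfer is
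\begin{equation}\label{eq:Theta}
\Theta_i=\sum_{s=1}^T\theta_i(\omega^{s-1},c_i^s)+\one_{\{F\ne\varnothing\}}\big(H(z_i+\eta x_i)-U_i(\omega^0)\big).
\end{equation}

The transfer for block $b$ is paid through the state of block $b+2$. At the first stage of block $b+1$, every $j\ne i$ sends a report of what she observed of the record of block $b$. The report is forwarded to $i^*$ along a fixed path that avoids $i$, and $i^*$ keeps her own. Every entry of the record is observed by some player other than $i$, so at most one record fits all the reports. If one does, the keeper computes $\Theta_i$ from it. At the last stage of block $b+1$ she announces $x_i^{b+2}=-x_i^b$ with probability
\begin{equation}\label{eq:switch}
\frac{(1-\beta^2)\,|\Theta_i|}{2\eta H\beta^2},
\end{equation}
and $x_i^{b+2}=x_i^b$ otherwise. If no record fits, she announces $x_i^{b+2}=x_i^b$. In the first block she announces $x_i^2=1$. Lemma~\ref{lem:transfers} shows that \eqref{eq:switch} is at most $1$ when $\delta$ is close to $1$.

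\section{Properties}\label{sec:properties}

Call a deviation of a set $S$ with $|S|\le k$ \emph{admissible} if it is local, or $|S|=1$, or $G$ satisfies $(O_k)$. These are the deviations that Theorem~\ref{thm:main} has to cover. We allow $S=\varnothing$.

\begin{lemma}\label{lem:procedures}
There is an integer $L$, depending only on $G$ and $k$, with the following property. For every finite $\mathcal Y$ and every $\pi>0$, a relay and a vote can be carried out in $L$ stages with finitely many messages so that, under any admissible deviation and conditionally on any preceding history, each run succeeds with probability at least $1-\pi$. If $S=\varnothing$, each run succeeds with probability one. When $G$ is complete, these claims about the vote are made only if the loyal players hold the same bit.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:procedures}.
\end{proof}

\begin{lemma}\label{lem:block}
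The parameters of the block protocol can be chosen, independently of $\delta$, so that the following holds for every state vector $x$ and every admissible deviation of a set $S$. Suppose that the loyal players send the messages of the protocol and take its actions in all play stages. Let $\bar u$ be the undiscounted average payoff vector of the block. Then:
\begin{itemize}
\item[(a)] $\E[\bar u(S)]\le z(S)+2k\eta+\eta/2$;
\item[(b)] if $S=\{i\}$, then $\E[\bar u_i]\le z_i+2\eta x_i+\eta/2$;
\item[(c)] if $S=\varnothing$, then $|\bar u_i-z_i-2\eta x_i|\le\eta/2$ for all $i$, with probability one.
\end{itemize}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:block}.
\end{proof}

Fix these parameters, and with them $T$. The set of records is finite and does not depend on $b$ or $\delta$. Hence one finite alphabet carries all the messages of $\sigma^*$.

\begin{proposition}\label{prop:active}
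For $\delta$ close to $1$, the following holds in every block, from every root $(F,x)$ with $F\neq\varnothing$, and under every admissible deviation of a set $S$ from $\sigma^*$:
\begin{itemize}
\item[(a)] $\E[R(S)]\le H\big(z(S)+(2k+1)\eta\big)$;
\item[(b)] if $S=\{i\}$, then $\E[R_i]\le H(z_i+2\eta x_i+\eta)$;
\item[(c)] if $S=\varnothing$, then $|R_i/H-z_i-2\eta x_i|\le\eta$ for all $i$, with probability one.
\end{itemize}
\end{proposition}

\begin{proof}
Take $j\in F$. By $(L_k)$ we have $|\Nc_j|>k$, so some loyal player is alert when the block begins. The loyal players induce a connected subgraph. Hence all of them are alert after $n$ stages, before the first play stage, and Lemma~\ref{lem:block} applies. Since $T$ is fixed, $|R_i/H-\bar u_i|\le\eta/(2k)$ for every sequence of actions once $\delta$ is close to $1$.
\end{proof}

\begin{lemma}\label{lem:transfers}
For $\delta$ close to $1$, the following holds for every block and every player $i$.
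\begin{itemize}
\item[(a)] On every record of length $T$, $|\Theta_i|\le2MT(T+1)$ and $x_i\Theta_i\le0$.
\item[(b)] Start from any record and let the other players follow $\sigma^*$. Then $\sigma_i^*$ maximizes $\E[R_i+\Theta_i]$ among all omniscient strategies of $i$.
\item[(c)] From a root with $F\ne\varnothing$, this maximum equals $H(z_i+\eta x_i)$.
\end{itemize}
\end{lemma}

\begin{proof}
In both states,
\[
Q_i(\omega,c_i)+\theta_i(\omega,c_i)\le U_i(\omega),
\]
with equality when $c_i\in\operatorname{supp}\sigma_i^*(\omega)$. Given the whole history, the core moves of the others have law $\sigma^*_{-i}(\omega)$. Therefore the process
\[
\sum_{l=1}^s\big(\delta^{l-1}u_i(a^l)+\theta_i(\omega^{l-1},c_i^l)\big)+U_i(\omega^s)
\]
is, from any record on, a supermartingale under every strategy of $i$ and a martingale under $\sigma_i^*$. Its terminal value differs from $R_i+\Theta_i$ by the last term of \eqref{eq:Theta}, which depends only on the root. This proves (b) and (c).

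The bound in (a) follows from $|U_i|\le MT$, $|Q_i|\le MT$ and $|z_i+\eta x_i|\le M$. By construction $x_i\theta_i\le0$, so it remains to find the sign of the last term of \eqref{eq:Theta} when $F\ne\varnothing$.

If $x_i=-1$, then $U_i(\omega^0)$ is the expectation of $R_i$ under an omniscient strategy of $i$. Proposition~\ref{prop:active}(b) gives $U_i(\omega^0)\le H(z_i-\eta)$.

If $x_i=1$, then $U_i(\omega^0)$ is the expectation of $R_i$ under a strategy that always selects a core move in the support of $\sigma_i^*$. Every record that it generates from $\omega^0$ has positive probability under $\sigma^*$. Proposition~\ref{prop:active}(c) gives $U_i(\omega^0)\ge H(z_i+\eta)$.
\end{proof}

\section{Proof of the main result}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\bar\delta$ so large that, for $\delta>\bar\delta$, the path of Phase I exists, Proposition~\ref{prop:active} and Lemma~\ref{lem:transfers} hold, the quantity \eqref{eq:switch} is at most $1$, and $2kM(1-\beta)\le\eta$. After a calm history of length $t-1$, nobody ever departs under $\sigma^*$, so the continuation payoff is $v^t$. In particular $\sigma^*$ has payoff $v$, and every history of positive probability is calm.

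\medskip\noindent\emph{Step 1: coalitions after a departure.}
Let $1\le|S|\le k$, and condition on a history through stage $t$ that is not calm. In the payoff computed from stage $t$ on, the stages up to the end of the block containing $t$ have total weight at most $1-\beta$. All later blocks are active. Proposition~\ref{prop:active}(a) applies to each of them, whatever its state vector. So, under any admissible deviation, the expected total payoff of $S$ from stage $t$ on is at most
\begin{equation}\label{eq:cap}
z(S)+(2k+1)\eta+2kM(1-\beta)\le z(S)+(2k+2)\eta .
\end{equation}
In the same way, Proposition~\ref{prop:active}(c) shows that under $\sigma^*$ this payoff is at least $z(S)-(3k+1)\eta$. After a history that is not calm, $S$ thus gains at most $(5k+3)\eta\le\varepsilon$.

\medskip\noindent\emph{Step 2: coalitions and individuals at calm histories.}
Consider an admissible deviation of a nonempty set $S$ after a calm history. Until somebody departs, the actions are those of Phase I. Conditionally on a history in which the first departure occurs at stage $t$, the total payoff of $S$ from $t$ on is bounded by \eqref{eq:cap}. By \eqref{eq:eta},
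\[
z(S)+(2k+2)\eta<v(S)-\eta\le v^t(S).
\]
Hence the deviation does not raise the total payoff of $S$. Steps 1 and 2 prove both assertions about collusion. Since omniscient deviations of a single player are admissible, Step 2 also proves the belief-free property at calm histories.

\medskip\noindent\emph{Step 3: individuals at all other histories.}
Let $h$ be a history that is not calm, and let $b$ be the block containing the next stage. Suppose that after $h$ player $i$ uses any omniscient strategy, while the others follow $\sigma^*$. Superscripts will indicate blocks. Put
\[
\Phi(y)=\frac{H(z_i+\eta y)}{1-\beta^2},\qquad y\in\{-1,1\}.
\]
For every $b'\ge b$, the reports to $i^*$ on block $b'$ are sent after $h$, by loyal players and through loyal players. The keeper therefore obtains the true record of block $b'$, including any deviations that occurred within $h$. From \eqref{eq:switch} and Lemma~\ref{lem:transfers}(a), conditionally on the history up to the end of block $b'$,
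\begin{equation}\label{eq:pay}
\beta^2\,\E\big[\Phi(x_i^{b'+2})-\Phi(x_i^{b'})\big]=-x_i^{b'}|\Theta_i^{b'}|=\Theta_i^{b'} .
\end{equation}
Every block $b'>b$ is active. By \eqref{eq:pay} and Lemma~\ref{lem:transfers}(b,c), conditionally on the history preceding it,
\[
\E\big[R_i^{b'}+\beta^2\Phi(x_i^{b'+2})\big]\le H(z_i+\eta x_i^{b'})+\beta^2\Phi(x_i^{b'})=\Phi(x_i^{b'}),
\]
with equality under $\sigma_i^*$. Multiply by $\beta^{b'-b}$, sum over $b'>b$, and apply \eqref{eq:pay} to block $b$. The sum telescopes and gives
\begin{equation}\label{eq:total}
\E\Big[\sum_{l\ge0}\beta^lR_i^{b+l}\,\Big|\,h\Big]\le\E[R_i^b+\Theta_i^b\mid h]+\beta\,\E[\Phi(x_i^{b+1})\mid h]+\beta^2\Phi(x_i^b),
\end{equation}
again with equality under $\sigma_i^*$.

The last term on the right is determined by $h$. The middle term does not depend on the strategy of $i$ either. This is clear for $b=1$. For $b>1$, the law of $x_i^{b+1}$ is determined by $x_i^{b-1}$ and by the reports on block $b-1$ that reach $i^*$. These reports may have been corrupted within $h$, but they concern a completed block and travel along paths that avoid $i$, so no move of $i$ after $h$ affects them. Finally, $\sigma_i^*$ maximizes the first term by Lemma~\ref{lem:transfers}(b), whether or not block $b$ is active.

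Hence $\sigma_i^*$ maximizes the left side of \eqref{eq:total}, which is an increasing affine function of the continuation payoff of $i$ at $h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
We first choose vertices $d,r$ and a set $C\subseteq N\setminus\{d,r\}$ that separates them, with $k\le|C|\le2k-1$.
\begin{enumerate}
\item If $G$ is not $(k+1)$-connected, take a separating set of size at most $k$ and enlarge it to size $k$. This is possible because $n\ge k+2$.
\item If $G$ is $(k+1)$-connected but violates $(L_k)$, let $d$ have minimum degree and let $C=\Nb_d$. As $G$ is not complete, there is a vertex $r\notin\Nc_d$.
\item If $G$ satisfies $(L_k)$ but violates $(O_k)$, take any separating set of size at most $2k-1$.
\end{enumerate}
Let $W$ be the component of $d$ after $C$ is removed. Choose $S_2\subseteq C$ with $|S_2|=k$, and put $S_1=\{d\}\cup(C\setminus S_2)$, so that $|S_1|\le k$.

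\medskip\noindent\emph{The game.}
Player $j$ chooses $(p_j,q_j,s_j)\in\{0,1\}^3$. With $\rho=\frac1{10(k+1)}$, let
\[
u_j=\begin{cases}
p_d-kp_r-\rho s_j&\text{if }j\in S_1,\\
p_r-k\max_{l\in C}q_l-\rho s_r&\text{if }j=r,\\
p_r-\rho s_j&\text{otherwise.}
\end{cases}
\]
No payoff exceeds $1$. Let $1\le|D|\le k$. If $r\in D$, some $l\in C$ lies outside $D$, and $q_l=1$ forces $u_r\le1-k$. If $r\notin D$ and $d\in D$, then $p_r=1$ forces $u_d\le1-k$. If $r,d\notin D$, then $p_d=p_r=0$ makes all payoffs nonpositive. In each case the total payoff of every $S\in\Sc(D)$ is at most $0$. Thus $\underline v_D(\lambda)\le0$ for all $\lambda\in\Lambda(D)$.

Now let all $q_j=0$, and let $(p_d,p_r)$ be $(1,0)$ with probability $2(k+1)\rho$, $(0,1)$ with probability $2\rho$, and $(0,0)$ otherwise. Each player $j$ gets $2\rho-\rho s_j$. Hence $[\rho,2\rho]^n\subseteq V_k^*$, and we take $v=\frac32\rho\one_N$.

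\medskip\noindent\emph{The deviations.}
Given a profile $\sigma$, consider an auxiliary process with one copy of each player outside $W$ and two copies $W^1,W^2$ of $W$. Players in either copy observe their neighbors in that copy and in $C$. Members of $S_2$ take their observations of $W$ from $W^1$, and members of $C\setminus S_2$ take them from $W^2$. All other observations are as in $G$. Everyone follows $\sigma$, except that the copy of $d$ in $W^1$ repeats a fixed move with $p_d=1$. Let $P$ be the expected discounted frequency of $p_r=1$ in this process.

Coalition $S_1$ can produce the process with $W^1$ as the real players: $d$ repeats the fixed move, and the other members respond to a simulation of $W^2$. Each member then gets at least $1-kP-\rho$. Coalition $S_2$ can produce it with $W^2$ as the real players, by responding to a simulation of $W^1$. Each of its members then gets at least $P-\rho$. One of these two numbers is at least $\frac1{k+1}-\rho=9\rho$, and $9\rho\ge\frac32\rho+\frac1{2(k+1)}$.

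These are omniscient deviations, and in the first two cases they are local. In case 1, $S_1=\{d\}$ needs no simulation, and $S_2=C$ knows all the moves that enter $W^1$ from outside. In case 2, $W=\{d\}$. Simulating $W^1$ then needs no input, and simulating $W^2$ needs only the observations of $d$, who belongs to $S_1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:payoffs}]
Fix $D$ and $\lambda\in\Lambda(D)$. Given the entire history, the next actions of the players outside $D$ are independent. An omniscient $D$ can therefore make the conditional expectation of $\lambda\cdot u$ at least $\underline v_D(\lambda)$ at every stage. Let $w$ be the resulting payoff vector. Every $S\in\Sc(D)$ can carry out this deviation, so $w(S)\le v(S)$. Averaging over $S$ gives $\lambda\cdot v\ge\lambda\cdot w\ge\underline v_D(\lambda)$. For the last assertion, the open segment from $v$ to an interior point of $V_k^*$ lies in the interior of $V_k^*$.
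\end{proof}

A similar simulation shows that the hypothesis on $z$ cannot be removed from Theorem~\ref{thm:main}, even for $k=1$.

\begin{example}\label{ex:boundary}
Let $G$ be the cycle $d,i,r,j$. Player $r$ chooses $(y,p)\in\{-1,1\}\times\{0,1\}$, player $d$ chooses $s\in\{0,1\}$, player $i$ chooses $q\in\{-1,1\}$, and the action of $j$ is irrelevant. The payoffs are
\[
u_d=y+s/2,\qquad u_i=y,\qquad u_j=p-y,\qquad u_r=q .
\]
The feasible set has full dimension and all minmax levels are negative. So $0\in V^*$, and $V^*$ has nonempty interior.

Suppose that $\sigma$ is a belief-free equilibrium with payoff $0$. If $d$ plays $s=1$ at the first stage and then returns to $\sigma_d$, the payoff vector $w$ satisfies $w_i<w_d\le0$. Form the auxiliary process in which $j$ observes a copy of $d$ who behaves in this way, while $i$ observes a copy who follows $\sigma_d$ throughout. When the first copy is the real one, the process is an omniscient deviation of $i$ from the second stage on, so it gives $i$ at most $w_i<0$. Both $u_i$ and $u_j$ depend only on the action of $r$, and $u_i+u_j\ge0$. The process therefore gives $j$ a positive payoff. When the second copy is the real one, it is a profitable omniscient deviation of $j$, a contradiction.
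\end{example}

\section*{Concluding remarks and open problems}

Simultaneous deviations and coalitions make different demands on a network. Past deviations, however numerous, require only that the network stay connected without the player whose incentives are being checked. A coalition controls several nodes in the future as well, and this is what raises the required connectivity and degree.

We leave three questions open. First, off the equilibrium path coalitions of two or more players may gain up to $\varepsilon$ in our construction. We do not know which payoffs and networks allow $\varepsilon=0$. Second, Proposition~\ref{prop:payoffs} concerns omniscient coalitions. Against local ones, the punishers may be able to correlate their actions in secret and so sustain payoffs outside the closure of $V_k^*$. Third, we have allowed all coalitions of at most $k$ players. For other families, such as the neighborhoods proposed in \cite{Benso}, the exact condition on the network remains to be found.

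\appendix

\section{Proof of Lemma~\ref{lem:procedures}}\label{app:procedures}

\begin{proof}
Call a path \emph{clean} if none of its internal vertices is in $S$. A value forwarded along a clean path arrives unchanged. In each of the three cases below, the duration of the procedures is bounded in terms of $G$ and $k$, and we pad them to a common length $L$.

\medskip\noindent\emph{Case 1: $G$ is complete.}
Everyone has observed all the labels, so we take $K_r=N$. In a vote each player outputs her own bit.

\medskip\noindent\emph{Case 2: $G$ is not complete and satisfies $(O_k)$.}
The relay uses an observation from \cite[Section 5.3]{KNV}. If $r\in\Nc_j$, she has observed the label of $j$ and puts $j$ in $K_r$. Otherwise fix $2k$ internally disjoint paths from $j$ to $r$. On each of them, the neighbor of $j$ forwards to $r$ the label that she observed. If one value arrives along at least $k+1$ of the paths, $r$ outputs it and puts $j$ in $K_r$.

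Any $k+1$ of these paths include a clean one, so every output is correct. If $j\in S$, at most $k-1$ of the paths are not clean, so $j\in K_r$. The relay always succeeds.

For the vote we use \cite[Theorem 5.1]{KNV}. It concerns synchronous networks in which every message of a node is received identically by all its neighbors, as our announcements are. If the graph has minimum degree at least $2k$ and is $(\lfloor3k/2\rfloor+1)$-connected, it provides a deterministic algorithm with binary inputs, finitely many messages and a bounded number of rounds, with the following property: whatever at most $k$ faulty nodes do, all other nodes output the same bit, and this bit is the input of one of them. Both hypotheses hold here, since $G$ is $2k$-connected and not complete, and $2k\ge\lfloor3k/2\rfloor+1$. The vote always succeeds.

\medskip\noindent\emph{Case 3: $G$ satisfies $(L_k)$ but not $(O_k)$.}
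Then $k\ge2$ and every degree is at least $2k$. We first show how a loyal player $s$ can \emph{transmit} a value $y$ to a loyal player $r$. This is immediate if they are equal or adjacent. Otherwise we adapt the protocol of Franklin and Wright \cite{FW}, with a tie-breaking rule that also protects against one omniscient player. Regard $y$ as an element of a large finite field $\F$, and fix $k+1$ internally disjoint paths from $s$ to $r$.
\begin{enumerate}
\item Each internal vertex $w$ of these paths draws a uniform key $(\phi_w,\psi_w)\in\F^2$. She sends it, in a single message, to the set formed by her two neighbors on the path. They forward it along the path to $s$ and to $r$.
\item Player $s$ computes a tag $\tau_w=\phi_wy+\psi_w$ for every $w$, using the keys as she received them. She forwards the \emph{packet} $(y,(\tau_w)_w)$ along all $k+1$ paths.
\item A path \emph{confirms} a packet $(y',(\tau'_w)_w)$ if $\tau'_w=\phi_wy'+\psi_w$ for some internal vertex $w$ of that path, with the key as $r$ received it. The \emph{score} of a packet is the number of paths that confirm it. Of the $k+1$ packets she receives, $r$ keeps those of highest score, and outputs a value that occurs most often among them.
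\end{enumerate}

Let $f_0$, $f_1$ and $f_2$ count the paths with no member of $S$, with exactly one, and with at least two. Then $f_0+f_1+f_2=k+1$ and $f_1+2f_2\le k$, so $f_0>f_2$. In particular the true packet reaches $r$. Every clean path confirms it. So does every path containing exactly one member $w$ of $S$, because the two neighbors of $w$ receive the same key and forward it faithfully to $s$ and $r$. The true packet thus has score at least $f_0+f_1$.

If $|S|\le1$, this score is $k+1$, the highest possible. At least $k\ge2$ paths deliver the true packet and at most one delivers another. So $r$ outputs $y$, even if the deviator is omniscient.

Now let the deviation be local. The keys of the clean paths are seen by loyal players only. Until the packets arrive, the moves that $S$ observes depend on these keys only through the tags $\tau_w$. This remains true when other transmissions run in parallel, with independent keys. Because the $\psi_w$ are uniform, the slopes $\phi_w$ on clean paths are uniform and independent of the true tags and of all the delivered packets, taken jointly. For a packet with value $y'\ne y$ to be confirmed at a vertex $w$ of a clean path, we need
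\[
\phi_w(y'-y)=\tau_w'-\tau_w,
\]
which has probability at most $1/|\F|$. Except with probability $kn/|\F|$, every packet with a false value therefore has score at most $f_1+f_2<f_0+f_1$, and $r$ outputs $y$.

For the relay, fix $2k+1$ witnesses in $\Nc_j$ for every $j$. Each witness transmits the label of $j$ to each player, all in parallel. Player $r$ outputs a most frequent value for each $j$ and takes $K_r=N$. At least $k+1$ witnesses are loyal, so the relay succeeds if all transmissions between loyal players do. For $|\F|$ large this has probability at least $1-\pi$, and it is certain if $|S|\le1$.

For the vote, all players announce their bits, relay the announcements, and output the majority bit, with ties resolved in favor of $0$. If the relay succeeds, the loyal players agree. As $n\ge2k+1$, their output was announced by at least $k+1$ players, one of whom is loyal.
\end{proof}

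\section{Proof of Lemma~\ref{lem:block}}\label{app:block}

\begin{proof}
Write $\mu=\mu_N$ for the empirical distribution of action profiles in the play stages of a round.

\medskip\noindent\emph{The good event.}
Suppose that in some round a loyal player $j$ draws her actions from $\alpha_j$. For each $a\in A$,
\[
\mu(a)-\alpha_j(a_j)\,\mu_{N\setminus\{j\}}(a_{-j})=\frac1m\sum_{t=1}^m\one_{\{a^t_{-j}=a_{-j}\}}\big(\one_{\{a_j^t=a_j\}}-\alpha_j(a_j)\big).
\]
Moves are simultaneous, so the summands are martingale differences bounded by $1$. The expected absolute value of their average is at most $1/\sqrt m$. By Markov's inequality,
\begin{equation}\label{eq:pass}
\|\mu-\alpha_j\otimes\mu_{N\setminus\{j\}}\|\le\kappa
\end{equation}
fails with probability at most $|A|/(\kappa\sqrt m)$.

Call the block \emph{good} if \eqref{eq:pass} holds for every such player and round, and all relays and votes succeed. If $G$ is complete, the loyal players compute their bits from the same observations, so the proviso of Lemma~\ref{lem:procedures} is met. The block fails to be good with probability at most
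\[
\pi'=\frac{nJ|A|}{\kappa\sqrt m}+(n+1)(J+1)\pi .
\]

In a good block the loyal players obtain the same $\hat x$. If $S\subseteq\{i\}$, they all enter the vote on coordinate $i$ with the value $x_i$, since it was forwarded without $i$. In that case $\hat x_i=x_i$.

We claim that the loyal players also share $D$ and $\xi$ in every round, and that $D\subseteq S$. Suppose that this holds when a round starts. No loyal player accuses a loyal $j$. This is clear if $D=\varnothing$, and otherwise it follows from \eqref{eq:pass}, because taking marginals does not increase distances. So no loyal player is convicted, and the verdicts are common. Since $D\subseteq S\subseteq K_r$, every loyal $r$ knows $\mu_D$ and updates $\xi$ in the same way. The claim follows by induction.

\medskip\noindent\emph{Payoffs in a good block.}
Let $S\ne\varnothing$ and put $w=z(S)+2\eta\hat x(S)$. By \eqref{eq:eta}, $|w|\le kM$. We bound the average total payoff of $S$ over the play stages of each round.

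At most $k$ rounds end in a new conviction. In each of them the average exceeds $w$ by at most $2kM$.

If $D=\varnothing$ and nobody is convicted, everyone has played $a(\hat x)$, since otherwise all loyal players would have accused the same member of $S$. The average then exceeds $w$ by at most $kM|A|/m$.

Finally, suppose that $D\ne\varnothing$ and nobody new is convicted. Each $j\in S\setminus D$ has passed the test of some loyal player $r$. As $S\subseteq K_r$,
\begin{equation}\label{eq:passS}
\|\mu_S-\alpha_j\otimes\mu_{S\setminus\{j\}}\|\le\kappa .
\end{equation}
Split off the loyal players one at a time, using marginals of \eqref{eq:pass}, and then the members of $S\setminus D$, using marginals of \eqref{eq:passS}. The triangle inequality gives
\[
\|\mu-\mu_D\otimes\alpha_{-D}\|\le n\kappa .
\]
Now $S\in\Sc(D)$ and $z(S)-2\eta|S|\le w$. By \eqref{eq:g}, the average in this round is therefore at most $w+g_S+knM\kappa$.

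We bound the sum of the terms $g_S$ by Blackwell's argument \cite{Blackwell}. Since $z-2\eta\one_N\in V_k^*$,
\[
\lambda\cdot u(\mu_D\otimes\alpha_{-D})\le\underline v_D(\lambda)<\lambda\cdot(z-2\eta\one_N).
\]
By the choice of $\lambda$, this gives $\xi^+\cdot g\le0$. Also $\|g\|_2\le B$, where $B=2^{n/2}\cdot2kM$. Hence
\[
\|(\xi+g)^+\|_2^2\le\|\xi^++g\|_2^2\le\|\xi^+\|_2^2+B^2 .
\]
Over a run of rounds in which $D$ is unchanged, the terms $g_S$ thus add up to at most $B\sqrt J$. There are at most $k$ such runs with $D\ne\varnothing$.

\medskip\noindent\emph{Choice of parameters.}
Let $\bar w=z(S)+2k\eta$ for part (a), and $\bar w=z_i+2\eta x_i$ for part (b). Then $\bar w\ge-kM$, and $w\le\bar w$ in every good block. Allowing for the stages without play and for the event that the block is not good, we obtain
\[
\E[\bar u(S)]-\bar w\le knM\kappa+\frac{2k^2M+kB\sqrt J}{J}+\frac{kM|A|}{m}+2kM\Big(\frac{T-Jm}{T}+\pi'\Big).
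\]
Choose $\kappa$ small, then $J$ large, then $m$ large, and then $\pi$ small. Since $L$ depends on none of them, the right side can be made at most $\eta/2$. This proves (a) and (b), part (a) being trivial for $S=\varnothing$.

If $S=\varnothing$, all procedures succeed with probability one, $\hat x=x$, and $a(x)$ is played in every round. Then
\[
|\bar u_i-z_i-2\eta x_i|\le\frac{M|A|}m+2M\,\frac{T-Jm}T\le\frac\eta2,
\]
which is (c).
\end{proof}

\end{document}
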